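# The Price of Leaving Linearization: On Exponential Lower Bounds for Training Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide neural networks can outperform their neural tangent kernel (NTK) once they are trained beyond the linearized regime. The known guarantees either modify the training procedure or restrict the target. It has remained open whether ordinary gradient training of a polynomially wide two-layer network, in the feature learning regime, learns every small two-layer teacher on Gaussian data.

We show that it does not. We give an explicit ReLU teacher with six neurons on which a student of any width up to $e^{cd}$, with the usual balanced initialization, never explains more than one percent of the target. This holds for gradient flow at all times, for training on a finite sample, and for small-step online SGD over exponentially long times, with or without weight decay, on an open set of teachers. At the NTK scale, the same student learns the same teacher with polynomial width. Leaving the linearized regime can therefore cost an exponential factor. We extend the lower bound to a fixed output layer of any width, to small Gaussian initialization, and to networks with random trainable biases.

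## 1 Introduction

Over-parametrization is a leading explanation for why gradient methods can train neural networks. Narrow networks have bad local minima, but in experiments a few extra neurons usually remove them. A basic goal of deep learning theory is to turn this observation into a theorem.

The goal has been met in the NTK regime, where the network stays close to its linearization and polynomial width suffices (Jacot et al., 2018; Du et al., 2019; Arora et al., 2019). A linearized network learns no features, so much later work has tried to leave this regime and keep its guarantees. Bai and Lee (2020) did so by coupling a randomized network with its quadratic Taylor term, and obtained sample complexity bounds that match or improve on the NTK. They also pointed out that no guarantee of low training loss was available in the mean field regime, where the weights move freely.

The simplest form of that question is still unanswered. Suppose the inputs are standard Gaussian in $\mathbb R^d$, the labels come from a fixed ReLU network with a few neurons, and data are unlimited. Does gradient descent in the feature learning regime succeed once the width is polynomial in $d$? Computational hardness is no obstacle, since such teachers are learnable in polynomial time.

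In this paper, we answer the question in the negative. Our starting point is that the direction $\omega_i$ of each neuron in a balanced network follows a common potential on the sphere:
$$
\dot\omega_i=\operatorname{sign}(a_i)\,\nabla_{\mathbb S}V(\omega_i),\qquad V(w)=\mathbb E\big[(f_\star(x)-f_\theta(x))\,\sigma(w\cdot x)\big].
$$
In high dimension, even $e^{cd}$ random neurons are all nearly orthogonal to the teacher, so neurons of the same sign move together. Our key observation is that three teacher neurons can give $V$ a peak sharp enough to hold every neuron that reaches it. The wide network then behaves like a network of width two.

Our contributions are as follows.

- We construct a six-neuron teacher on which every student of width at most $e^{cd}$ collapses onto two small caps and stays there (Sections 3 and 4). Its risk stays arbitrarily close to that of the zero predictor, under both gradient flow and SGD.
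- We show that the student also fails to fit any training set of $n\ge Cd$ random samples. Increasing only the scale of the initialization makes population gradient flow succeed at polynomial width (Section 5). To our knowledge, this is the first exponential separation in favor of linearized training on Gaussian data.
- We prove lower bounds for a fixed output layer at every width, for independent Gaussian initialization of polynomially small scale, and for networks with biases (Section 6). With biases, the target depends on a single coordinate.

### 1.1 Prior work

**Teacher–student learning.** Safran and Shamir (2018) found spurious local minima for ReLU teachers and observed that mild over-parametrization removes them. Convergence is known near the teacher (Zhou et al., 2021) and for a single teacher neuron (Xu and Du, 2023). There are also guarantees for orthogonal targets (Li et al., 2020; Zhou et al., 2026). Infinitely wide networks have qualitative global convergence guarantees (Chizat and Bach, 2018; Mei et al., 2018), and Bach and Chizat (2022) ask for quantitative versions. Our results rule out versions that are polynomial in $d$ for the models studied here.

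**Feature learning.** Sharp sample complexity results for low-dimensional targets typically train the layers in stages, and often re-randomize the biases in between (Damian et al., 2022; Abbe et al., 2023; Zhang et al., 2025). Abbe et al. (2022) describe the dimension-free dynamics behind our first phase. They also give non-generic staircase functions that are not learned in $O(d)$ steps. Our lower bounds hold on an open set of targets and for exponential or infinite time.

**Failures of gradient descent.** The closest work is by Boursier and Flammarion (2025). They show that the early alignment of neurons (Maennel et al., 2018) leads to a spurious stationary point on a three-point dataset. We take from them the idea that alignment can waste width. Holzmüller and Steinwart (2022) prove inconsistency on one-dimensional distributions. Fukumizu and Amari (2000) give the second-order condition under which a local minimum survives the duplication of a neuron, and our Lemma 2(c) is a condition of this kind. Petrini et al. (2022) find polynomial disadvantages of feature learning. What is new here is an exponential bound on width, from random initialization, with Gaussian inputs and a fixed realizable teacher.

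**Computational complexity.** Statistical query lower bounds (Goel et al., 2020; Diakonikolas et al., 2020) are superpolynomial only when the teacher grows with $d$. Teachers of fixed size are learnable in polynomial time (Chen et al., 2021), as are positive teachers of growing size (Diakonikolas et al., 2026; Zheng, 2026). The obstruction we find is specific to the training method.

## 2 Preliminaries

**Problem setup.** Inputs are $x\sim N(0,I_d)$ and labels are $y=f_\star(x)$. Let $\sigma(z)=\max\{z,0\}$. A *network* is a finite sum $\sum_jc_j\sigma(v_j\cdot x)$. Its *mass* is $\sum_j|c_j||v_j|$, which bounds its $L^2$ norm.

**Over-parametrized two-layer network.** The student has neurons $\theta_i=(a_i,w_i)$ and weight decay $\lambda\in[0,1]$:
$$
f_\theta(x)=\frac1m\sum_{i=1}^ma_i\sigma(w_i\cdot x),\qquad L_\lambda(\theta)=\frac12\|f_\theta-f_\star\|^2+\frac{\lambda}{2m}\sum_i|\theta_i|^2 .
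$$
Define the *potential* of a function $h$ by $V_h(w)=\mathbb E[h(x)\sigma(w\cdot x)]$, and put $V=V_{f_\star-f_\theta}$. Gradient flow is $\dot\theta_i=F_i(\theta):=-m\nabla_{\theta_i}L_\lambda$, that is,
$$
\dot a_i=V(w_i)-\lambda a_i,\qquad \dot w_i=a_i\nabla V(w_i)-\lambda w_i. \tag{1}
$$
Online SGD takes steps of size $\eta$ along (1), with the expectation replaced by one fresh sample. Step $k$ corresponds to time $k\eta$.

**Balanced initialization.** An initialization is *balanced at scale $\tau$* if $|a_i|=|w_i|=\tau$ and each $w_i/\tau$ is uniform on the unit sphere. The signs and the dependence between neurons are arbitrary. It is *symmetric* if it consists of $m/2$ independent directions, each used once with each sign. The mean field scale is $\tau=\Theta(1)$ and the NTK scale is $\tau=m^{1/4}$.

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Gaussian $L^2$ norm of a function, and $\varphi,\Phi$ for the standard normal density and distribution function. The gradient and Hessian on the sphere are $\nabla_{\mathbb S}$ and $\nabla^2_{\mathbb S}$.

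Our teacher has a small parameter $\varepsilon$. The symbol $O(\cdot)$ hides absolute constants, and $o(1)$ refers to $\varepsilon\to0$, uniformly in $d$ and $m$. Once $\varepsilon$ is fixed, $c$ and $C$ denote positive constants depending only on $\varepsilon$, and we assume $d\ge C$.

## 3 Trapping neurons via sharp peaks

For a neuron with $a>0$, set
$$
\omega=\frac{w}{|w|},\qquad r=\frac a{|w|},\qquad \rho=\frac{(a+|w|)^2}4,\qquad q=\frac{a-|w|}{a+|w|}.
$$
Here $\rho$ measures size, $q$ measures imbalance, and $a|w|=\rho(1-q^2)$. Since $V$ is homogeneous of degree one, (1) becomes
$$
\dot\omega=r\,\nabla_{\mathbb S}V(\omega),\qquad \dot\rho=2(V(\omega)-\lambda)\rho,\qquad \dot q=-2V(\omega)\,q. \tag{2}
$$
For $a<0$, replace $a$ by $|a|$ and $V$ by $-V$. A balanced neuron ($q=0$) stays balanced and keeps its sign. Positive neurons climb $V$ and negative neurons descend it.

**The teacher.** Define
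$$
g(x)=\frac{2\pi}{\varepsilon^2}\big[\sigma(x_1+\varepsilon x_2)+\sigma(x_1-\varepsilon x_2)-2\sigma(x_1)\big]=\frac{2\pi}{\varepsilon^2}\big(\varepsilon|x_2|-|x_1|\big)_+ ,
$$
and let $\bar g$ be the same function with $x_1$ and $x_2$ exchanged. Our teacher is the six-neuron network
$$
f_\varepsilon(x)=4\sigma(x_1)-4\sigma(x_2)-g(x)+\bar g(x). \tag{3}
$$
On a set of probability $\Omega(\varepsilon)$ we have $|f_\varepsilon|=\Omega(1/\varepsilon)$. Hence $\|f_\varepsilon\|^2=\Omega(1/\varepsilon)$, and it suffices to show that the student's mass stays below an absolute constant.

As $\varepsilon\to0$, the function $g$ concentrates on the hyperplane $x_1=0$, and the potential of $-g$ develops a conical peak at $e_1$. Likewise, $\bar g$ creates a conical pit at $e_2$. The first two terms of (3) send positive neurons toward the peak and negative neurons toward the pit.

The neurons grow after they arrive, which changes $V$. We will see that the resulting sideways force is at most $3/2$, while the cone has slope $2$ in that direction. Fitting $-g$ calls for negative neurons near $e_1$, and none ever gets there.

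## 4 Optimization

In this section, we show that the student collapses onto $e_1$ and $e_2$ and does not recover.

### 4.1 Landscape seen by a neuron

Write a unit vector as $\omega=\cos\alpha\,e_1+\sin\alpha\,n$ with $n\perp e_1$, and let $\partial_\alpha$ be the derivative at fixed $n$. Put $\alpha_0=\arctan(3\varepsilon/4)$ and $\alpha_1=\arctan(9\varepsilon/10)$. Let $\mathcal C_+$ and $\mathcal C_-$ be the spherical caps of radius $\alpha_1$ around $e_1$ and $e_2$.

A target is *admissible* if it is obtained from $f_\varepsilon$ by moving each output weight and each hidden weight vector by at most $\zeta$, and then adding a network of mass at most $\zeta$. The next two lemmas hold for all sufficiently small $\varepsilon$, some $\zeta=\zeta(\varepsilon)>0$, and every admissible target.

**Lemma 1 (Landscape of the teacher).** *If $\alpha_0\le\alpha\le\pi/2+\zeta$, then $\partial_\alpha V_{f_\star}\le-1/20$.*

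Call a student *collapsed* if its positive neurons point into $\mathcal C_+$, its negative neurons point into $\mathcal C_-$, and these two groups have masses $M_+,M_-\le10$.

**Lemma 2 (Landscape of a collapsed student).** *For a collapsed student, the following hold on $\mathcal C_+$.*

(a) *$\partial_\alpha V\le-1/20$ whenever $\alpha\ge\alpha_0$.*

(b) *$V\ge5/4$ if $M_+\le4$, and $V\le-1/100$ if $M_+\ge9.94$.*

(c) *$\nabla_{\mathbb S}^2V\preceq-I$ and $\nabla^2V\preceq0$.*

Both lemmas have mirror versions for the negated potential around $e_2$. They are proved in Appendix B.1.

### 4.2 Failure of training

To treat several algorithms at once, we use perturbed trajectories in the style of Benaïm (1999). A *$\delta$-chain* follows (1) except for jumps at times at least $1$ apart. Each jump moves every $\theta_i$ by at most $\delta|\theta_i|$.

**Theorem 3 (Collapse is stable).** *Consider a $\delta$-chain on $[0,T]$ for an admissible target, with $\delta\le c$. Suppose that initially $|a_i|=|w_i|=\tau\le c$ and $|\omega_{i,1}|,|\omega_{i,2}|\le c$ for all $i$. Suppose also that either the chain is balanced at all times, or $\delta\le c\max\{\lambda,1/T\}$. Then $|q_i|\le1/100$ and $\frac1m\sum_i\rho_i\le20$ throughout, and the student is collapsed from time $50$ on.*

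Our main result follows. Its conclusion is the inequality
$$
\|f_\theta-f_\star\|^2\ge(1-\gamma)\|f_\star\|^2, \tag{4}
$$
which says that the student is barely better than the zero predictor.

**Theorem 4 (Exponential lower bound on the width).** *For every $\gamma\in(0,1)$ there is $\varepsilon>0$ with the following property. Let $f_\star$ be admissible, let $m\le e^{cd}$ and $\lambda\in[0,1]$, and use a balanced initialization at any scale $\tau\le c$. With probability at least $1-e^{-cd}$:*

(a) *Gradient flow satisfies (4) for all $t\ge0$.*

(b) *For any given $1\le T\le e^d$ and step size $\eta\le\frac cd\max\{\lambda,1/T\}^2$, online SGD satisfies (4) at every step up to time $T$.*

*Part (a) also holds for every $f_\star\in L^2$ with $\|f_\star-f_\varepsilon\|\le c$.*

**Proof sketch.** While the student is small, Lemma 1 brings every neuron to its cap. Lemma 2(a,b) then confines the directions and bounds the masses. Under SGD, a neuron could still escape by losing its balance and changing sign. We exclude this with Lemma 2(c), which forces all neurons in a cap to grow at nearly the same rate. The full proof is in Appendices B.2–B.5.

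**Scale and weight decay.** The condition $\tau\le c$ does not depend on $d$ or $m$. By homogeneity, the theorem also holds at $\tau=1$ after multiplying the teacher by a constant and rescaling time. The failure is not caused by regularization bias: for $m\ge6$, the minimum of $L_\lambda$ for $f_\varepsilon$ is at most $C\lambda$, and $\lambda=0$ is allowed.

## 5 Training Loss and Comparison with the NTK

### 5.1 Failure to fit the training set

Let $\|\cdot\|_n$ be the empirical $L^2$ norm over $n$ independent samples. Empirical gradient flow is any absolutely continuous solution of (1) with sample averages in place of expectations, where $\sigma'(0)$ may take any value in $[0,1]$.

**Theorem 5 (Training loss).** *In the setting of Theorem 4, let $f_\star$ be admissible and $n\ge Cd$. With probability at least $1-e^{-cd}$, empirical gradient flow satisfies (4) for all $t\ge0$, in both $\|\cdot\|$ and $\|\cdot\|_n$.*

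For $n=Cd$, a width exponential in the number of samples thus fails to fit the data. At the NTK scale, width polynomial in $n$ gives zero training loss (Du et al., 2019).

### 5.2 Success at the linearized scale

The next result follows from standard lazy training arguments (Chizat et al., 2019). We prove it so that the two regimes can be compared in exactly the same model.

**Theorem 6 (Linearized training).** *Let $f_\star$ be a network and $\gamma>0$. There is $K$, depending only on $\gamma$ and the mass of $f_\star$, such that the following holds for $d\ge4$. Use a symmetric initialization with $m\ge d^K$ and $\tau\ge d^K$, and let $\lambda=0$. With probability at least $1-1/d$, gradient flow has $\|f_\theta-f_\star\|\le\gamma$ for all $t\ge1$.*

For every even width between $d^{4K}$ and $e^{cd}$, the same network therefore learns $f_\varepsilon$ at the NTK scale and fails at the mean field scale. Theorems 5 and 6 are proved in Appendix C. We illustrate the range of the lower bound with three examples.

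**Generic small teachers.** The admissible targets contain an open set of six-neuron networks. Almost all of them have linearly independent hidden weights.

**Staircase functions.** In the coordinates $z_1=(x_1-x_2)/\sqrt2$ and $z_2=(x_1+x_2)/\sqrt2$, the Hermite expansion of $f_\varepsilon$ contains both $z_1$ and $z_1z_2$. It therefore has leap one, the easiest case in the hierarchy of Abbe et al. (2023). The student does find the relevant plane, since every neuron ends within angle $\varepsilon$ of it. It then fails to fit the function on that plane. By the last sentence of Theorem 4, gradient flow also fails on an open set of bivariate polynomials around a Hermite truncation of $f_\varepsilon$.

**Nearly orthogonal teachers.** Nearly parallel teacher neurons are not essential. For every $\beta>0$, Theorem 4(a) applies to a teacher of constant width whose unit hidden weights are linearly independent and have pairwise inner products at most $\beta$ in absolute value (Appendix C.3).

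## 6 Other Architectures and Initializations

In this section we consider population gradient flow with $\lambda=0$. The proofs are in Appendix D.

**Fixed output layer.** Many analyses, including that of Bai and Lee, fix $a_i=\pm1$ and train only the $w_i$. A neuron then grows at most linearly in time, so rare well-placed neurons cannot help quickly.

**Theorem 7 (Every width).** *Let $\gamma,\varepsilon$ be as in Theorem 4 and $f_\star=f_\varepsilon$. Fix $a_i\in\{\pm1\}$, and draw each $w_i$ uniformly from the sphere of radius $\tau\le c$. For every $m$, with probability at least $1-e^{-cd}$, the flow $\dot w_i=a_i\nabla V(w_i)$ satisfies (4) for all $t\le e^{cd}$. If $m\le e^{cd}$, it satisfies (4) for all $t$.*

**Gaussian initialization.** With independent Gaussian layers, neurons are unbalanced and can change sign. The failure persists at polynomially small scale.

**Theorem 8 (Independent layers).** *Let $\gamma,\varepsilon$ be as in Theorem 4, and let $f_\star=f_\varepsilon$, $m\le e^{cd}$ and $p\in(0,1)$. Draw $a_i\sim N(0,\tau^2)$ and $w_i\sim N(0,\tau^2I_d/d)$ independently, with $\tau\le(p/2m)^C$. With probability at least $1-p-e^{-cd}$, the flow (1) satisfies (4) for all $t\ge0$.*

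**Trainable biases.** Now let the neurons be $a_i\sigma(w_i\cdot x+b_i)$, with all parameters trained. The triangular density $p_\varepsilon(z)=(\varepsilon-|z|)_+/\varepsilon^2$ is a combination of three ReLUs.

**Theorem 9 (A single-index teacher).** *For all $\gamma\in(0,1)$ and $B\ge0$ there are $\beta,\varepsilon,c>0$ such that the following holds for large $d$. Let*
$$
f_\star(x)=\big[p_\varepsilon(x_1-\beta)-p_\varepsilon(x_1+\beta)\big]/\varphi(\beta).
$$
*Draw each $w_i$ uniformly from the sphere of radius $\tau\le c$. Take any biases with $|b_i|\le B\tau$ and any output weights with $a_i^2=|w_i|^2+b_i^2$. If $m\le e^{cd}$, then with probability at least $1-e^{-cd}$, gradient flow satisfies (4) for all $t\ge0$.*

This target has information exponent one, since $\mathbb E[x_1f_\star(x)]>0$. Random biases at initialization therefore cannot, in general, replace the re-randomization used in layer-wise analyses.

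## 7 Conclusion

We showed that subexponential width does not guarantee that gradient training learns a small teacher in the feature learning regime, even with Gaussian inputs and unlimited data. A general theory beyond the NTK must restrict the target or include a mechanism that preserves the diversity of the neurons.

Several cases remain open. Our teachers have output weights of both signs, and we do not know whether positive teachers can trap a wide student. Our proofs do not cover independent Gaussian layers at constant scale, where neurons with $a_i\approx0$ stay behind and may supply the missing signs. They also do not cover large step sizes, smooth activations or deeper students.

## References

- E. Abbe, E. Boix-Adserà, T. Misiakiewicz. The merged-staircase property. COLT, 2022.
- E. Abbe, E. Boix-Adserà, T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. COLT, 2023.
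- S. Arora, S. Du, W. Hu, Z. Li, R. Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. ICML, 2019.
- F. Bach, L. Chizat. Gradient descent on infinitely wide neural networks. ICM, 2022.
- Y. Bai, J. D. Lee. Beyond linearization: on quadratic and higher-order approximation of wide neural networks. ICLR, 2020.
- M. Benaïm. Dynamics of stochastic approximation algorithms. Séminaire de Probabilités XXXIII, 1999.
- E. Boursier, N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. JMLR, 2025.
- S. Chen, A. Klivans, R. Meka. Learning deep ReLU networks is fixed-parameter tractable. FOCS, 2021.
- L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.
- L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
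- Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS, 2009.
- A. Damian, J. D. Lee, M. Soltanolkotabi. Neural networks can learn representations with gradient descent. COLT, 2022.
- I. Diakonikolas, D. Kane, V. Kontonis, N. Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. COLT, 2020.
- I. Diakonikolas, J. Diakonikolas, P. Wang, N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940, 2026.
- S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR, 2019.
- K. Fukumizu, S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. Neural Networks, 2000.
- S. Goel, A. Gollakota, Z. Jin, S. Karmalkar, A. Klivans. Superpolynomial lower bounds for learning one-layer neural networks using gradient descent. ICML, 2020.
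- D. Holzmüller, I. Steinwart. Training two-layer ReLU networks with gradient descent is inconsistent. JMLR, 2022.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel. NeurIPS, 2018.
- Y. Li, T. Ma, H. Zhang. Learning over-parametrized two-layer ReLU neural networks beyond NTK. COLT, 2020.
- H. Maennel, O. Bousquet, S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.
- S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. PNAS, 2018.
- L. Petrini, F. Cagnetta, E. Vanden-Eijnden, M. Wyart. Learning sparse features can lead to overfitting in neural networks. NeurIPS, 2022.
- I. Safran, O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. ICML, 2018.
- W. Xu, S. Du. Over-parameterization exponentially slows down gradient descent for learning a single neuron. COLT, 2023.
- B. Zhang, Z. Wang, H. Fu, J. D. Lee. Neural networks learn generic multi-index models near information-theoretic limit. arXiv:2511.15120, 2025.
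- Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116, 2026.
- M. Zhou, R. Ge, C. Jin. A local convergence theory for mildly over-parameterized two-layer neural network. COLT, 2021.
- M. Zhou, W. Xu, S. Du, M. Fazel. Learning orthogonal multi-index models beyond small initialization. arXiv:2609.10879, 2026.

## A Technical tools

### A.1 Potentials

We use three standard facts, for $w\neq0$.

**(P1)** For $h\in L^2$, we have $\nabla V_h(w)=\mathbb E[h(x)\mathbf 1\{w\cdot x>0\}x]$. Hence $|\nabla V_h|\le\|h\|$ and $|V_h(w)|\le\|h\||w|$. If $h\ge0$, then $V_h$ is convex.

**(P2)** If $h$ is continuous with polynomial growth, then
$$
\nabla^2V_h(w)=\frac{\varphi(0)}{|w|}\,\mathbb E[h(x)xx^\top\mid w\cdot x=0].
$$
For a network $h$ of mass $M$, this has operator norm $O(M/|w|)$. It is also locally Lipschitz in the parameters of $h$, uniformly in $d$ and unit $w$.

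**(P3)** For unit $v,\omega$, we have $\mathbb E[\sigma(v\cdot x)\sigma(\omega\cdot x)]=k(v\cdot\omega)$, where $k(1)=1/2$, $k(0)=1/(2\pi)$ and $k'(s)=(\pi-\arccos s)/(2\pi)$ (Cho and Saul, 2009).

### A.2 The potential of $g$

**Lemma 10.** *Let $P=V_g$ and $\bar P=V_{\bar g}$. Write $\omega=\cos\alpha\,e_1+\sin\alpha\,n$ and $\nu=n_2$.*

(a) *For $\alpha_0\le\alpha\le\pi/2$, we have $\partial_\alpha P\ge(1.5|\nu|+0.068)\cos\alpha-o(1)$.*

(b) *For $0<\alpha\le\pi/2$, we have $\partial_\alpha\bar P\le o(1)$.*

(c) *On $\mathcal C_+$, we have $P=o(1)$, $\bar P=2+o(1)$ and $\nabla^2\bar P=O(1)$. Moreover, $v^\top\nabla^2P\,v=\Omega(1/\varepsilon)$ there for all unit $v\perp\omega$.*

*Proof.* Let $z$ be a standard Gaussian vector in $e_1^\perp$, and let $w_\perp$ be the projection of $w$ onto $e_1^\perp$. Substituting $x_1=\varepsilon sx_2$ gives, for any $\psi$ of polynomial growth,
$$
\mathbb E[g\psi]=\sqrt{2\pi}\int_{-1}^1(1-|s|)\,\mathbb E\big[z_2^2e^{-\varepsilon^2s^2z_2^2/2}\,\psi(z+\varepsilon sz_2e_1)\big]ds. \tag{5}
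$$
For $y\in e_1^\perp$ put $P_0(y)=\sqrt{2\pi}\,\mathbb E[z_2^2\sigma(y\cdot z)]=|y|+y_2^2/|y|$. By (P1) and (5),
$$
\nabla P(w)=\int_{-1}^1(1-|s|)\nabla P_0(w_\perp+\varepsilon sw_1e_2)\,ds+O(\varepsilon). \tag{6}
$$
In particular, $\nabla P=O(1)$ and $\partial_1P=O(\varepsilon)$.

(a) Since $\partial_2^2|y|^3=3P_0(y)$, equation (6) gives $\nabla P(e_1+\varepsilon y)=\nabla Q(y)+O(\varepsilon)$, where
$$
Q(y)=\tfrac13\big(|y+e_2|^3+|y-e_2|^3-2|y|^3\big).
$$
Take $y=\frac34n$ and $S=|y+e_2|+|y-e_2|$. Then $|y+e_2|-|y-e_2|=3\nu/S$, so
$$
n\cdot\nabla Q(y)=\frac{3S}4+\frac{3\nu^2}S-\frac98,\qquad S^2=\frac{25}8+2\sqrt{\frac{625}{256}-\frac{9\nu^2}4}.
$$
As a function of $\nu^2\in[0,1]$, $S$ is concave and decreases from $5/2$ to $2$. Hence $5/2-\nu^2/2\le S\le5/2$, and
$$
n\cdot\nabla Q(y)\ge0.75+0.825\nu^2\ge1.5|\nu|+0.068 .
$$
By convexity, $n\cdot\nabla P(e_1+un)$ is nondecreasing in $u$. Since $\nabla P$ is homogeneous of degree zero, the same lower bound holds up to $O(\varepsilon)$ for $n\cdot\nabla P(\omega)$ whenever $\alpha_0\le\alpha\le\pi/2$. Finally, $\partial_\alpha P=\cos\alpha\;n\cdot\nabla P-\sin\alpha\,\partial_1P$.

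(b) The function $\bar P$ is convex and even in $w_1$, so $\partial_1\bar P\ge0$ when $\omega_1\ge0$. For $0\le\omega_1\le\sqrt\varepsilon$, this gives $\partial_\alpha\bar P\le O(\sqrt\varepsilon)$.

For $\omega_1\ge\sqrt\varepsilon$, the mirror version of (6) gives $\nabla\bar P=\nabla\bar P_0+O(\sqrt\varepsilon)$, where $\bar P_0(w)=R+w_1^2/R$ and $R=|w-w_2e_2|$. Put $u=\omega_1/R\in[0,1]$. By Euler's identity and $R\le1$,
$$
\sin\alpha\;\partial_\alpha\bar P_0=\omega_1\bar P_0-\partial_1\bar P_0=R^2u(1+u^2)-(3u-u^3)\le-2u(1-u^2)\le0 .
$$

(c) The two values follow from the gradient estimates and Euler's identity. The mirror version of (5) writes $\bar P$ as an average of potentials of functions bounded by $\sqrt{2\pi}z_1^2$. On $\mathcal C_+$, these are evaluated at linear images of $\omega$ of norm at least $1/2$. So (P2) gives $\nabla^2\bar P=O(1)$.

For the last claim, write $\omega=\omega_1(e_1+\varepsilon y)$ with $|y|\le0.9$. On the hyperplane $\omega\cdot x=0$ we have $x=z-\varepsilon(y\cdot z)e_1$ and $v\cdot x=v'\cdot z$, where $v'=v_\perp+\varepsilon^2(y\cdot v_\perp)y$ has norm at least $1/2$. By (P2),
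$$
v^\top\nabla^2P(\omega)v=\frac{2\pi}{\varepsilon\omega_1}\,\mathbb E\big[\varphi(\varepsilon y\cdot z)\,(|z_2|-|y\cdot z|)_+\,(v'\cdot z)^2\big].
$$
The event $\{1\le|z_2|\le2,\ |(y-y_2e_2)\cdot z|\le1/20\}$ has probability at least an absolute constant $p_0>0$. On it, $|z_2|-|y\cdot z|\ge1/20$ and $|y\cdot z|\le2$. Also $\mathbb P(|v'\cdot z|\le p_0/4)\le p_0/2$. The expectation is therefore $\Omega(1)$. ∎

### A.3 Uniform convergence of gradients

**Lemma 11.** *For each $\delta>0$ there is $C_\delta$ such that the following holds for $n\ge C_\delta d$, with probability at least $1-e^{-d}$. We have $\frac1n\sum_jx_jx_j^\top\preceq4I$, and*
$$
\Big|\frac1n\sum_j\sigma(u\cdot x_j)s_jx_j-\mathbb E[\sigma(u\cdot x)\mathbf 1\{w\cdot x>0\}x]\Big|\le\delta
$$
*for all unit $u,w$ and all subgradients $s_j\in\partial\sigma(w\cdot x_j)$.*

*Proof.* The covariance bound is standard. Almost surely, the samples lying on any hyperplane through the origin are linearly independent. Every choice of subgradients is thus a convex combination of activation patterns of vectors arbitrarily close to $w$. So we may take $s_j=\mathbf 1\{w\cdot x_j>0\}$.

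Test the difference against a unit vector $v$. Under the covariance bound, the result is $O(1)$-Lipschitz in $(u,v)$. It therefore suffices to treat a net of $O(1/\delta)^{2d}$ pairs.

Fix a pair and put $\psi=\sigma(u\cdot x)(v\cdot x)$. Choose $K=K(\delta)$ with $\mathbb E|\psi|\mathbf 1\{|\psi|>K\}\le\delta/16$. By Bernstein's inequality, the empirical mean of this tail is at most $\delta/8$, except with probability $2e^{-c_\delta n}$. For the bounded part of $\psi$, symmetrization, Sauer's lemma and Hoeffding's inequality give deviation at most $\delta/4$ uniformly in $w$, except with probability $8(en/d)^de^{-c_\delta n}$. A union bound over the net finishes the proof. ∎

## B Proofs for Section 4

### B.1 Proof of Lemmas 1 and 2

We prove the claims for $f_\varepsilon$ with strict margins. By (P1) and (P2), they then extend to admissible targets and to $\alpha\le\pi/2+\zeta$, for $\zeta$ small enough. The mirror statements hold because exchanging $x_1$ and $x_2$ negates $f_\varepsilon$.

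On the sphere, $V_{f_\varepsilon}=4k(\omega_1)-4k(\omega_2)-P+\bar P$. Therefore
$$
-\partial_\alpha V_{f_\varepsilon}=4k'(\omega_1)\sin\alpha+4k'(\omega_2)\nu\cos\alpha+\partial_\alpha P-\partial_\alpha\bar P .
$$
The function $k'$ is nonnegative and increasing, with $k'(0)=1/4$. For $\alpha\le\pi/2$, the first term is thus at least $\sin\alpha$ and the second is at least $-|\nu|\cos\alpha$. By Lemma 10, the sum is at least $\sin\alpha+0.068\cos\alpha-o(1)\ge0.06$. This proves Lemma 1.

A collapsed student is within $O(\varepsilon)$ of $M_+\sigma(x_1)-M_-\sigma(x_2)$ in $L^2$. Up to $O(\varepsilon)$ in value and gradient,
$$
V=(4-M_+)k(\omega_1)-(4-M_-)k(\omega_2)-P+\bar P .
$$
Since $|4-M_-|\le6$, for $\alpha_0\le\alpha\le\alpha_1$ we obtain
$$
-\partial_\alpha V\ge-\tfrac64|\nu|+1.5|\nu|+0.068-o(1)\ge0.06 .
$$
This is (a). On $\mathcal C_+$ we also have
$$
V=2+\frac{4-M_+}2-\frac{4-M_-}{2\pi}+o(1).
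$$
If $M_+\le4$, this is at least $2-2/\pi-o(1)>1.3$. If $M_+\ge9.94$, it is at most $-0.97+3/\pi+o(1)<-0.014$. This is (b).

By (P2) and Lemma 10(c), $\nabla^2V=-\nabla^2P+O(1)$ is at most $-\Omega(1/\varepsilon)I$ on $\omega^\perp$. Homogeneity gives $\nabla^2V(\omega)\omega=0$ and $\nabla^2_{\mathbb S}V=\nabla^2V|_{\omega^\perp}-V(\omega)I$. This proves (c). ∎

### B.2 Staying in the trap

**Lemma 12.** *Consider a $\delta$-chain on $[t_0,T]$ for an admissible target, with $t_0\ge0$ and $\delta\le c$. Assume it is balanced at all times or $\delta\le c\max\{\lambda,1/T\}$. Suppose that at time $t_0$:*

- *every positive neuron is within angle $(\alpha_0+\alpha_1)/2$ of $e_1$, and every negative neuron is within that angle of $e_2$;*
- *$\frac1m\sum_i\rho_i\le1$, and $|q_i|\le c$ for all $i$.*

*Then on $[t_0,T]$ the student is collapsed, $|q_i|\le1/100$, and $\frac1m\sum_i\rho_i\le20$.*

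*Proof.* Let $R_\pm=\frac1m\sum_{\pm a_i>0}\rho_i$. Consider the set of states in which all neurons lie in their caps, $R_\pm\le10$, and all $|q_i|\le1/100$. In this set $0.9999R_\pm\le M_\pm\le R_\pm$ and $r_i\ge0.98$, so Lemma 2 applies. A jump changes each of $\omega_i$, $q_i$, $\log R_\pm$, $L_\lambda$ and $V|_{\mathbb S}$ by at most $C\delta$.

We show that the defining inequalities hold with a margin up to and including any first exit time. Hence there is no exit. By symmetry, it suffices to treat the positive neurons, assuming there is one.

*Directions and masses.* By (2) and Lemma 2(a), an angle above $\alpha_0$ decreases at rate at least $1/25$. This undoes the effect of a jump before the next one occurs. So all angles stay below $(\alpha_0+\alpha_1)/2+C\delta<\alpha_1$.

By Lemma 2(b), $\log R_+$ decreases at rate at least $1/50$ when $R_+\ge9.95$. It increases at rate at least $1/2$ when $R_+\le4$. The same reasoning about jumps gives, for $s\le t$,
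$$
R_+(t)\le9.95e^{C\delta}<10,\qquad R_+(t)\ge e^{-C\delta}\min\{R_+(s),4\}\ge R_+(s)/3. \tag{7}
$$
If the chain is balanced, the proof is complete.

*Growth rates.* By Lemma 2(a,c), $V$ has a unique maximizer $\omega^*(t)$ in $\mathcal C_+$, and it is interior. Put
$$
V^*=V(\omega^*),\qquad \Delta_i=V^*-V(\omega_i),\qquad G_i=|\nabla_{\mathbb S}V(\omega_i)|.
$$
The cap is geodesically convex, so Lemma 2(c) gives $|\omega_i-\omega^*|\le G_i$ and $0\le\Delta_i\le G_i^2/2$. By (P1), $\partial_tV$ is $\|\partial_tf_\theta\|$-Lipschitz. Between jumps, the envelope theorem gives
$$
\dot\Delta_i\le\|\partial_tf_\theta\|G_i-r_iG_i^2\le\|\partial_tf_\theta\|^2-\Delta_i .
$$
By Cauchy–Schwarz,
$$
\|\partial_tf_\theta\|^2\le\Big(\frac1m\sum_j|\theta_j|^2\Big)\Big(\frac1m\sum_j|\dot\theta_j|^2\Big)\le-41\,\frac{d}{dt}L_\lambda .
$$
Both $L_\lambda$ and $\Delta_i$ lie in $[0,C]$, and $[s,t]$ contains at most $1+t-s$ jumps. Integrating,
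$$
\int_s^t\Delta_i\le C+C\delta(t-s). \tag{8}
$$

*Balance.* Between jumps, $\frac d{dt}\log R_+\le2(V^*-\lambda)$. Combining this with (7) and (8) gives
$$
2\int_s^tV(\omega_i)\ge-C+(2\lambda-C\delta)(t-s).
$$
Solving $\dot q_i=-2V(\omega_i)q_i$ between jumps, we obtain
$$
|q_i(t)|\le C|q_i(t_0)|e^{(C\delta-2\lambda)(t-t_0)}+C\delta\sum_{\text{jumps }s\le t}e^{(C\delta-2\lambda)(t-s)} .
$$
If $\delta\le c\lambda$ with $\lambda>0$, the right side is at most $C|q_i(t_0)|+C\delta/\lambda$. If $\delta\le c/T$, it is at most $C|q_i(t_0)|+C\delta(T+1)$. For small $c$, both bounds are below $1/200$. ∎

### B.3 Proof of Theorem 3

While the student has mass at most $1$, we have $|V|\le C$ on the sphere. On $[0,50]$, equation (2) therefore gives $\rho_i\le C\tau^2$ and $|q_i|\le C\delta$. By (P1), $|\nabla V-\nabla V_{f_\star}|\le C\tau^2$ on this interval.

Each positive neuron starts at angle at most $\pi/2+\zeta/2$ from $e_1$. By Lemma 1, its angle decreases at rate at least $1/25$ while it exceeds $\alpha_0$. The jumps add at most $C\delta$ in total. At time $50$, the angle is thus at most $\alpha_0+C\delta$. The same holds for negative neurons and $e_2$. Lemma 12 now applies with $t_0=50$. ∎

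### B.4 Coupling lemma

**Lemma 13.** *Let $\theta(t)$ solve (1) for an admissible target on an interval $[0,\ell]$, with $\ell\le2$. Suppose $|a_i|\le2|w_i|$ and $\frac1m\sum_i|\theta_i|^2\le41$ there. Let $\tilde\theta(t)$ be a right-continuous path with the same starting point, and put*
$$
D(t)=\max_i\frac{|\tilde\theta_i(t)-\theta_i(t)|}{|\theta_i(t)|}.$$
*Suppose that for all $i$,*
$$
\Big|\tilde\theta_i(t)-\theta_i(0)-\int_0^tF_i(\tilde\theta(s))\,ds\Big|\le\delta|\theta_i(0)| \tag{9}
$$
*up to and including the first time at which $D\ge1/10$. If $\delta\le c$, then $D\le C\delta$ on $[0,\ell]$.*

*Proof.* Since $|F_i|\le C|\theta_i|$, the norms $|\theta_i(t)|$ and $|\theta_i(0)|$ agree up to a factor $C$. While $D<1/10$, the segment from $w_i$ to $\tilde w_i$ stays at distance at least $|w_i|/2$ from the origin. Also $\|f_{\tilde\theta}-f_\theta\|\le CD$. So (P1) and (P2) give $|F_i(\tilde\theta)-F_i(\theta)|\le CD|\theta_i|$.

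Hence $D(t)\le C\delta+C\int_0^tD$, and Grönwall's inequality gives $D\le C\delta<1/10$. ∎

### B.5 Proof of Theorem 4

A uniform unit vector satisfies $\mathbb P(|\omega_1|\ge u)\le2e^{-du^2/2}$. By a union bound, the initial condition of Theorem 3 holds with probability at least $1-e^{-cd}$.

*Reduction to chains.* Split a training path into windows of length between $1$ and $2$; the last may be shorter. Suppose that (9) holds on each window. Run the exact flow from the start of each window.

By induction over windows, these flows form a $C\delta$-chain. Indeed, Theorem 3 supplies the hypotheses of Lemma 13 on the current window, and Lemma 13 bounds the next jump. Whenever $C\delta$ meets the conditions of Theorem 3, the training path therefore has mass at most $\frac12(1.1)^2\cdot41<25$. This gives
$$
\|f_\theta-f_\star\|\ge\|f_\star\|-25 ,
$$
which implies (4) for small $\varepsilon$.

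(a) For an admissible target, gradient flow is itself a balanced $0$-chain. For $f_\star=f_\varepsilon+h$ with $\|h\|\le c$, every solution of (1) stays balanced. By (P1), it satisfies (9) for the target $f_\varepsilon$, with $\delta=C\|h\|$. The resulting chain is balanced, so $T$ is arbitrary.

(b) Use windows of $\lceil1/\eta\rceil$ steps, and interpolate SGD as a step function. The left side of (9) is at most $C\eta|\theta_i(0)|+|\eta\sum_k\xi_{i,k}|$, where $\xi_{i,k}$ is the centered gradient noise.

Before the stopping time in Lemma 13, the residual is a network of mass at most $C$, so it is sub-Gaussian. For a unit vector $v$, the martingale difference $v\cdot\xi_{i,k}$ is then a centered product of two sub-Gaussian variables. It is conditionally sub-exponential with norm at most $C|\theta_i(0)|$. The maximal Bernstein inequality for martingales gives, for $u\le1$,
$$
\mathbb P\Big(\max_j\Big|\eta\sum_{k\le j}v\cdot\xi_{i,k}\Big|\ge u|\theta_i(0)|\Big)\le2e^{-cu^2/\eta}.
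$$
Take $u=C\sqrt{\eta d}$. Apply a union bound over a $1/2$-net of $5^{d+1}$ vectors $v$, the $m$ neurons, and the at most $T+1$ windows. With probability at least $1-e^{-d}$, (9) holds on every window with $\delta=C\sqrt{\eta d}$. The step size condition makes this small enough for Theorem 3. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 5

The empirical flow has the form $\dot a_i=w_i\cdot\hat G_i-\lambda a_i$ and $\dot w_i=a_i\hat G_i-\lambda w_i$, where $\hat G_i$ is the sample version of $\nabla V(w_i)$. It therefore stays balanced.

While the residual has mass at most $C$, Lemma 11 gives $|\hat G_i-\nabla V(w_i)|\le C\delta$. For a small constant $\delta$, the reduction in Appendix B.5 applies with arbitrary $T$. So the student has mass at most $25$ at all times, which gives (4).

The covariance bound gives $\|f_\theta\|_n\le50$. Bernstein's inequality gives $\|f_\star\|_n^2\ge\|f_\star\|^2/2$, except with probability $e^{-d}$. For small $\varepsilon$, the empirical version of (4) follows. ∎

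### C.2 Proof of Theorem 6

*Representing the teacher.* For a unit vector $v$, let $u_v$ be the reproducing kernel at $v$ for polynomials of degree at most $D$ on the sphere. Its supremum norm is the dimension of this space, which is at most $(d+1)^D$.

By the Funk–Hecke formula, the function $x\mapsto\mathbb E_\omega[u_v(\omega)\sigma(\omega\cdot x)]$ restricts on the sphere to the degree-$D$ projection of $\sigma(v\cdot x)$. Its squared Gaussian distance to $\sigma(v\cdot x)$ is therefore
$$
\min_{\deg p\le D}\mathbb E\big(\sigma(Z)-p(Z)\big)^2,\qquad Z=\sqrt d\,\omega_1 .
$$
For $d\ge4$, the density of $Z$ is $O(\varphi)$. So this tends to zero as $D\to\infty$, uniformly in $d$.

Summing over the teacher's neurons gives a function $u$ with $|u|\le U\le d^{K_0}$ and $\|\mathbb E_\omega[u(\omega)\sigma(\omega\cdot x)]-f_\star\|\le\gamma/8$. Here $K_0$ depends only on $\gamma$ and the mass of $f_\star$.

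Define $\theta_i^*=\big(a_i(0)+u(\omega_i(0))/\tau,\ w_i(0)\big)$. By symmetry of the initialization, $f_{\theta^*}$ is an average of $m/2$ independent copies of $u(\omega)\sigma(\omega\cdot x)$. Chebyshev's inequality gives, with probability at least $1-1/d$,
$$
\|f_{\theta^*}-f_\star\|\le\gamma/8+U\sqrt{d/m}\le\gamma/4 .
$$

*Convergence.* Let $E(\theta)=\frac1m\sum_i|\theta_i-\theta_i^*|^2$. Initially $E\le R^2$, where $R=U/\tau$. If $w$ and $w^*$ make an angle $\psi$, then $\psi\le\pi|w-w^*|/|w^*|$ and
$$
\big\|\big(\sigma'(w^*\cdot x)-\sigma'(w\cdot x)\big)\,w^*\cdot x\big\|\le|w^*|\psi^{3/2}.
$$
We have $|w_i^*|=\tau$ and $|a_i^*|\le2\tau$. So whenever $E(\theta)\le R^2$ and $K$ is large,
$$
\big\|f_{\theta^*}-f_\theta-Df_\theta[\theta^*-\theta]\big\|\le O(\tau^{1/2}R^{3/2})+R^2=O(U^{3/2}/\tau+U^2/\tau^2)\le\gamma/4 .
$$
With $e=\|f_\theta-f_\star\|$, it follows that
$$
\tfrac12\dot E=\big\langle f_\theta-f_\star,\,Df_\theta[\theta^*-\theta]\big\rangle\le-e^2+e\gamma/2 .
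$$
Thus $\dot E\le-\gamma^2$ while $e\ge\gamma$. The error reaches $\gamma$ by time $R^2/\gamma^2\le1$, and it never increases. ∎

### C.3 Nearly orthogonal teachers

Assume $\beta<1$. For $u\in\operatorname{span}(e_1,e_2)$ with $|u|\le\beta$, put $\psi_u(x)=\mathbb E_\xi\,\sigma(u\cdot x+\sqrt{1-|u|^2}\,\xi)$, where $\xi\sim N(0,1)$. The degree-$s$ Hermite tensor of $\psi_u$ is $u^{\otimes s}$ times the $s$-th Hermite coefficient of $\sigma$. That coefficient is nonzero for $s=1$ and for all even $s$.

Expanding in $u$, a function of $(x_1,x_2)$ orthogonal to every $\psi_u$ has no components of these degrees. Since $f_\varepsilon$ is a linear function plus an even function, it lies in the closed span of the $\psi_u$.

Each $\psi_u$ is within $N^{-1/2}$ of the average of $N$ neurons $\sigma(u\cdot x+\sqrt{1-|u|^2}\,x_j)$, where each neuron uses its own coordinate $j\ge3$. These weights are linearly independent and have pairwise inner products at most $\beta^2$ in absolute value. So a network of this form, with width independent of $d$, lies within distance $c$ of $f_\varepsilon$. ∎

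## D Proofs for Section 6

### D.1 Proof of Theorem 7

Call a neuron *good* if initially $|\omega_1|,|\omega_2|\le\zeta/4$. By Markov's inequality, with probability at least $1-e^{-c'd}$, at most a fraction $e^{-c'd}$ of the neurons are not good.

While the student has mass at most $21$, we have $|\dot w_i|\le C$. The neurons that are not good thus have total mass at most $Ce^{-c'd}(1+t)\le\zeta$ for $t\le e^{cd}$. At each time we absorb them into the target, which remains admissible. If $m\le e^{cd}$, there are no such neurons and hence no restriction on $t$.

Run a good positive neuron with the clock $ds=dt/|w_i|$. While the student is small, Lemma 1 shows that its angle reaches $\alpha_0$ by $s=50$. During this time $|d\log|w_i|/ds|\le C$, so the neuron arrives by real time $C\tau$ with nonzero norm. It then stays in its cap and grows.

Hence, at some time $t_1\le C\tau$, the good neurons form a collapsed student and all have norm at most $C\tau$. From then on, Lemma 2(a,b) keeps them collapsed unless some $w_i$ reaches the origin.

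By Lemma 2(c), $V$ is concave on the convex cone over $\mathcal C_+$. For good positive neurons,
$$
\tfrac{d}{dt}|w_i-w_j|^2=2\big\langle w_i-w_j,\nabla V(w_i)-\nabla V(w_j)\big\rangle\le0 ,
$$
so $|w_i-w_j|\le1$ at all later times. If some $|w_i|\le1$, then $M_+\le2$, and $\frac d{dt}|w_i|=V(\omega_i)>0$. So no positive neuron reaches the origin. The same holds for negative neurons. The mass stays below $21$, which gives (4). ∎

### D.2 Proof of Theorem 8

We first study a single neuron with $V$ replaced by $V_{f_\varepsilon}$. Let $r=a/|w|$, which now carries a sign. Put $v=V_{f_\varepsilon}(\omega)$ and $G=|\nabla_{\mathbb S}V_{f_\varepsilon}(\omega)|^2$. Then
$$
\dot\omega=r\nabla_{\mathbb S}V_{f_\varepsilon},\qquad \dot v=rG,\qquad \dot r=(1-r^2)v,\qquad \tfrac d{dt}\log|w|=rv .
$$
On $\{\omega_1=\omega_2=0\}$, symmetry gives $v=0$ and $\nabla_{\mathbb S}V_{f_\varepsilon}=e_1-e_2$. Hence $G\ge1$ in a neighborhood of this set. With probability at least $1-e^{-cd}$, all neurons start well inside this neighborhood, with $|v(0)|\le c$ and $\tau/2\le|w(0)|\le2\tau$.

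The direction $\omega$ moves along one gradient line, on which $G$ is a function of $v$. For $|r|<1$, the quantity
$$
H=-\tfrac12\log(1-r^2)-\int_0^v\frac{s\,ds}{G(s)}
$$
is conserved. Put $h=(p/5m)^2$. Given $w(0)$, the density of $r(0)$ is at most $1$. The event $\{|r(0)|<1/2,\ |H|<h\}$ confines $r(0)^2$ to an interval of length $4h$, so its probability is at most $4\sqrt h$. Also $\mathbb P(|r(0)|>1/h)\le\sqrt h$. We exclude both events for all neurons, at a cost of $p$.

*While $rv<0$.* Here $|v|$ decreases, and both the distance traveled by $\omega$ and $\int|r|\,dt$ are at most $|v(0)|$. In particular, $G\ge1$ throughout this stage.

If $|r(0)|\ge1/2$, then $1-r^2$ changes by a factor of at most $e^{2v(0)^2}$. So $|r|\ge1/4$, and the stage ends by time $1$.

Otherwise $|r|<1/2$ throughout the stage, $r^2+v^2\ge|H|\ge h$, and
$$
\tfrac d{dt}(rv)=(1-r^2)v^2+r^2G\ge\tfrac34\max\{h,\,2|rv|\}.
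$$
In both cases, by time $C\log(1/h)$ we have $rv\ge0$ and $r^2+v^2\ge h$.

*Once $rv\ge0$.* By symmetry, assume $r,v\ge0$. Both stay nonnegative, and $|w|$ is nondecreasing. By Lemmas 1 and 2, we have $G\ge1/400$ when $\alpha\ge\alpha_0$, and $v\ge1$ when $\alpha\le\alpha_0$. Hence $\frac d{dt}(r+v)\ge(r+v)/400$ while $r\le1/2$.

Since $v$ is bounded, $r$ reaches $1/2$ within time $C\log(1/h)$, and it stays at least $1/2$. By Lemma 1, the angle then reaches $\alpha_0$ in constant time. After that, $|q|$ decays at rate at least $2$.

Every neuron therefore meets the conditions of Lemma 12 on its angle and balance, with room to spare, at a time $t_0=C\log(1/h)$. Along the way, $|w|\ge c\tau$ and $|\theta_i|\le\tau h^{-C}$.

We also have $\int_0^{t_0}|r|\,dt\le C\log(1/h)$. In the second stage, this follows from $\dot\alpha\le-r/20$ before the angle reaches $\alpha_0$, and from $\frac d{dt}\log|w|\ge r$ afterwards.

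*Restoring the interaction.* Within distance $|w|/2$ of these trajectories, the single-neuron vector field is $C(1+|r|)$-Lipschitz. By (P1), the student adds a force of size at most $\|f_\theta\||\theta_i|\le\tau^3h^{-C}$. By Grönwall's inequality, the true flow deviates by at most $\tau^3h^{-C'}$ on $[0,t_0]$.

For $\tau\le(p/2m)^{C''}$, this deviation is negligible compared with every $|w_i|$, and $\frac1m\sum_i\rho_i\le1$. Lemma 12 with $\delta=0$ completes the proof. ∎

### D.3 Proof of Theorem 9

We treat $(w,b)$ as the weight vector for the input $(x,1)$. Equation (2) and fact (P1) continue to hold, and $q=0$. Write $u=w_1$ and $s=|w_\perp|$, and put $N(s,b)=\mathbb E\,\sigma(s\xi+b)$ with $\xi\sim N(0,1)$. Then $\partial_sN=\varphi(b/s)$ and $\partial_bN=\Phi(b/s)$.

Conditioning on $x_1$ shows that, as $\varepsilon\to0$, the potential $V_{f_\star}$ converges uniformly on the sphere to
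$$
W=N(s,b+\beta u)-N(s,b-\beta u).
$$
The gradients converge uniformly away from the points with $s=0$ and $b=\pm\beta u$. These functions depend only on $(u,s,b)$, so the compactness arguments below are uniform in $d$.

Let $\omega_\pm=(\pm e_1,\beta)/\sqrt{1+\beta^2}$. The target is odd in $x_1$, so it suffices to show that the positive neurons are trapped near $\omega_+$. The negative neurons are trapped near $\omega_-$ in the same way.

*Critical points.* Take $\beta<1$. On $\{W>0\}$ we have $u>0$, and the only nonsmooth point is $\omega_+$. A smooth critical point would satisfy $\nabla W=W\omega$.

If $s>0$, then $\partial_bW>0$, which forces $b>0$. But then
$$
\partial_sW=\varphi\Big(\frac{b+\beta u}s\Big)-\varphi\Big(\frac{b-\beta u}s\Big)<0,
$$
which is a contradiction. If $s=0$, the gradient in $(u,b)$ is $(2\beta,0)$ for $b>\beta u$ and $(\beta,1)$ for $|b|<\beta u$. Neither is parallel to $(u,b)$. So $\{W>0\}$ contains no smooth critical point.

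*The trap.* Suppose the positive and negative neurons lie within angle $\alpha$ of $\omega_+$ and $\omega_-$, with masses $M_\pm\le5\beta$. In this step, $o(1)$ refers to taking $\alpha$ small and then $\varepsilon$ small. The student is within $o(1)$ of
$$
\bar f=\frac{M_+\sigma(x_1+\beta)-M_-\sigma(\beta-x_1)}{\sqrt{1+\beta^2}}.
$$
Let $n=(n_u,n_\perp,n_b)$ be a unit tangent vector at $\omega_+$, and put $Z=|n_\perp|\xi+n_b-\beta n_u$. Then $\mathbb EZ^2\ge1$, so $\mathbb E|Z|\ge1/2$.

At $\omega=\cos\alpha\,\omega_++\sin\alpha\,n$, we have $N(s,b-\beta u)=\sin\alpha\,\mathbb E\sigma(Z)$. The first term of $W$ and the potential of $\bar f$ are continuously differentiable at $\omega_+$. Using $n_u+\beta n_b=0$, we get
$$
-\partial_\alpha V=\mathbb E[\sigma(Z)-\kappa Z]+o(1),
$$
where
$$
\kappa=\frac{1-\beta^2-\Gamma}{1+\beta^2},\qquad \Gamma=\mathbb E\big[\bar f\,\mathbf 1\{x_1>-\beta\}(1-\beta x_1)\big].
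$$
For small $\beta$, the $M_+$ term contributes between $0$ and $O(\beta)$ to $\Gamma$. The $M_-$ term is supported on $|x_1|\le\beta$ and contributes $O(\beta^3)$. Fix $\beta$ small enough that $1/2\le\kappa\le1-\beta^2$. Then
$$
-\partial_\alpha V\ge\beta^2\,\mathbb E|Z|-o(1)>0,
$$
so no neuron can leave its cap. If $M_+=5\beta$, then $V=2\beta-5\beta/2+O(\beta^2)+o(1)<0$ on the cap, so the mass cannot increase. We fix $\alpha$ small enough for both conclusions.

*Entering the trap.* On the set $\{u=0,\ |b|\le Bs\}$, we have $W=0$ and $\partial_uW\ge2\beta\Phi(-B)$. So $|\nabla_{\mathbb S}W|$ is bounded below on a neighborhood of this set. With probability at least $1-e^{-cd}$, every neuron starts within any prescribed constant distance of the set.

For small $\varepsilon$ and $\tau$, and on bounded time intervals, $\nabla_{\mathbb S}V$ is as close as we like to $\nabla_{\mathbb S}W$ away from the nonsmooth points. Each positive neuron therefore reaches $W\ge v_0$ in bounded time, for some constant $v_0>0$.

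On the part of $\{W\ge v_0\}$ outside the open cap, $|\nabla_{\mathbb S}W|$ is bounded below by compactness. So $W$ keeps increasing at a constant rate until the neuron enters the cap. It then stays there, by the previous step with $\bar f=0$.

This all happens within a time independent of $\tau$, $d$ and $m$. For small $\tau$, the student is still negligible when the last neuron arrives. Its mass is thus at most $10\beta$ at all times. Since $\|f_\star\|^2=\Omega(1/\varepsilon)$, inequality (4) follows for small $\varepsilon$. ∎
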